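# What Color Should the Noise Be in Gaussian Posterior Sampling for Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian PSRL explores by adding noise, independent across states, actions and periods, to the rewards of the posterior-mean MDP. Osband & Van Roy (2017) credit it with $\tilde O(H\sqrt{SAT})$ Bayesian regret under independent Dirichlet priors. We show that its regret can be linear for $e^{\Omega(H)}$ steps, even with a correct prior. We then determine how far it can be improved. Give the noise a $1/f^\beta$ spectrum across periods, and tune its size as a function of the visit count. Once $S$ and $T$ are polynomially large, the best worst-prior regret is
$$\tilde\Theta\Big(H^{\frac14\max\{1-\beta,\;0,\;\beta-4\}}\sqrt{HSAT}\Big).$$
White noise is therefore limited to $H^{3/4}\sqrt{SAT}$. The rate $\sqrt{HSAT}$ conjectured for exact posterior sampling is attained if and only if $1\le\beta\le4$.

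## 1. Introduction

An agent in an unknown Markov decision process (MDP) can explore by acting greedily on random estimates of value. Posterior sampling for reinforcement learning (PSRL) obtains these estimates by solving a sampled MDP (Strens, 2000). A cheaper approach keeps the estimated transitions and adds Gaussian noise to the rewards. This approach underlies randomized value functions (Osband et al., 2016).

Osband & Van Roy (2017) study both. They state an $\tilde O(H\sqrt{SAT})$ Bayesian regret bound for PSRL, with horizon $H$, $S$ states, $A$ actions and $T$ steps, and conjecture $\tilde O(\sqrt{HSAT})$. Their Algorithm 3, Gaussian PSRL, is presented as satisfying the proof of the first bound but not the argument for the second.

We show that Gaussian PSRL does not satisfy the first bound, and that Gaussian noise can nevertheless achieve the second. What matters is how the noise is correlated across periods. One unknown transition affects every period of an episode. Noise that varies too quickly averages out where this uncertainty does not. Noise that varies too slowly cannot separate plans that take the same actions in a different order.

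We construct an MDP for each failure. Both lower bounds hold for every nonincreasing schedule of noise sizes. A single upper bound matches them, up to logarithms, at every color $\beta$.

## 2. Problem formulation

An MDP has $S$ states, $A$ actions, horizon $H$, initial distribution $\rho$, rewards $r(x)\in[0,1]$ and transition rows $P^*(x)$, where $x=(s,a)$. Rewards and transitions do not depend on the period. Write $V^*_h$ for the optimal value function, with $V_h^*=0$ for $h>H$. Write $V^*$ and $V^\mu$ for the optimal value and the value of policy $\mu$ from $\rho$. Over $K=T/H$ episodes,
$$\mathrm{BayesRegret}=\mathbb E\sum_{k=1}^K\big(V^*-V^{\mu_k}\big).$$

Let $\Phi$ be the class of priors in which $r$ and $\rho$ are known and the rows are independent. Each row is either known, or Dirichlet with nonnegative parameters that sum to at least 2. The agent always uses the true prior. Known rows and zero parameters are only a convenience (Appendix E).

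Let $n_k(x)$ be the number of visits to $x$ before episode $k$, and $\hat P_k$ the posterior mean of $P^*$. Let $d^\mu_h(x)$ be the probability, under $\hat P_k$, that $\mu$ plays $x$ in period $h$. We write $\langle d,w\rangle=\sum_{x,h}d_h(x)w_h(x)$.

Constants $c,C>0$ depend only on $\beta$ and may change from line to line. We assume throughout that $H$ exceeds such a constant.

### 2.1 Relation to existing guarantees

The minimax regret in this setting is $\tilde\Theta(\sqrt{HSAT})$ (Jaksch et al., 2010; Azar et al., 2017). Lee & Oh (2025) attain it with a deterministic bonus proportional to $1/n$. We borrow that decay rate.

The main analyses of tabular Gaussian noise give each period its own transitions and counts. They include Bayesian bounds (Osband et al., 2016; 2019) and worst-case bounds (Russo, 2019; Agrawal et al., 2021). In that model, Goo & Hong (2026) show that exact PSRL has optimal leading-order Bayesian regret.

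The closest work is Xiong et al. (2022). They observe that noise cancels across periods, and reach the minimax rate for that model by sharing one Gaussian among all states, actions and periods. We keep different state-action pairs independent, as they are in the posterior, and prove matching bounds when data are pooled across periods.

Eberhard et al. (2023) study colored *action* noise empirically. Our noise perturbs a planning problem that is solved once per episode. We do not use the transition concentration lemma of Osband & Van Roy (2017), whose uniform step meets the obstacle described by Qian et al. (2020).

## 3. Gaussian posterior sampling in color

Let $\omega$ range over $\{-H+1,\dots,H\}$ and put $m=\sum_\omega(1+|\omega|)^{-\beta}$. Noise of *color* $\beta\ge0$ is a vector $Z\sim N(0,\Gamma)$ in $\mathbb R^H$, where
$$v^\top\Gamma v=\frac1m\sum_\omega(1+|\omega|)^{-\beta}\Big|\sum_{h=1}^H v_he^{i\pi\omega h/H}\Big|^2. \tag{1}$$
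Every $Z_h$ has variance one. Color $0$ is white noise, with $\Gamma=I$. Color $1$ is pink noise, and the limit $\beta=\infty$ is constant over the episode. Note that $cH^{(1-\beta)_+}\le m\le CH^{(1-\beta)_+}\log H$.

A *schedule* is a positive nonincreasing function $\sigma(n)$. It may depend on $S,A,H,T$ and $\beta$.

> **Algorithm 1: Gaussian PSRL with color $\beta$ and schedule $\sigma$.** In episode $k$:
> 1. Draw $Z(x)\sim N(0,\Gamma)$ independently for each pair $x$.
> 2. Set $w_h(x)=\sigma(n_k(x))Z_h(x)$.
> 3. Find $\mu_k$ maximizing $\langle d^\mu,r+w\rangle$ by backward induction, and follow it.

The algorithm of Osband & Van Roy (2017), with $\hat P_k$ as defined in their Section 5.1, has $\beta=0$ and $\sigma(n)^2=(H+1)^2/\max(n-2,1)$.

**Theorem 1 (The price of color).** *Fix $0\le\beta<\infty$ and let $e(\beta)=\frac14\max\{1-\beta,0,\beta-4\}$. Let $S\ge7$, $A\ge2$ and $T\ge(HSA)^C$. If $\beta>4$, assume also that $A\ge3$ and $S\ge H^{\beta+2}$. Then*
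$$\frac{c\,H^{e(\beta)}\sqrt{HSAT}}{\sqrt{\log(HSA)}}\;\le\;\inf_\sigma\sup_{\phi\in\Phi}\mathrm{BayesRegret}\;\le\;C\,H^{e(\beta)}\sqrt{HSAT}\,\log^4T .$$

Section 4 proves the lower bound and Section 5 the upper bound.

### 3.1 A recipe for lower bounds

A schedule with too much noise keeps choosing bad actions.

**Lemma 1 (Too much noise).** *For every color, schedule and integer $1\le n\le T/(SA)$, some known MDP gives regret at least $c\,SAn\min\{\sigma(n),1\}$.*

*Proof.* Make $\rho$ and all rows uniform. Action 1 pays $\min\{\sigma(n),1\}$, and the other actions are bad and pay zero. The greedy action maximizes reward plus noise, and the states are independent of the noise.

While some bad action at $s$ has count below $n$, each visit to $s$ plays a bad action with probability at least $\mathbb P(N(0,1)>1)>1/7$. So the number $B_s$ of bad plays at $s$ satisfies $\mathbb EB_s\ge\frac{T}{7S}\mathbb P(B_s<(A-1)n)$. Whether or not this probability exceeds $1/2$, we get $\mathbb EB_s\ge An/14$. ∎

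A schedule with too little noise falls into a *trap*. This is a prior in $\Phi$ with the following features.

- All rows are known except $G$ *coins*. Coin $i$ leads to one of two fixed states. The first has probability $p_0+\Theta_i$, a Beta variable whose parameters sum to $N$. The *nominal* MDP has $\Theta=0$.
- An episode contains at most one flip. Hence, given the history and $\mu_k$, the trajectory has exactly its law under $\hat P_k$.
- Some policies are designated *regular*, and the rest are *stray*. We identify policies that agree wherever they go with positive probability.
- One regular policy $\mu^0$ is *safe*: it flips no coin, so its value is known.

Fix $\chi\in(0,1)$ and let $\hat\Theta_i$ denote posterior means. Let $\tau$ be the first episode at whose start $\frac1G\sum_i(\hat\Theta_i-\mathbb E\Theta_i)^2>\chi^2/N$. Call episode $k\le K$ *early* if $k<\tau$. Let $\Sigma$ be the expected number of early stray episodes.

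**Lemma 2 (Too little noise).** *Suppose that in early episodes $\mu^0$ is optimal under $\hat P_k$, and every stray policy loses at least $\gamma$ to it. Then $\mathrm{BayesRegret}\ge\gamma\Sigma$.*

*Suppose also that $\mathbb P(V^*-V^{\mu^0}\ge\Delta)\ge\chi$, and that the expected number of flips in early episodes is at most $\chi^3GN/2$. Then $\mathrm{BayesRegret}\ge\chi K\Delta/2$.*

*Proof.* Conditioning on the history and $\mu_k$ gives
$$\mathbb E[V^*-V^{\mu_k}]\ge\mathbb E\big[(V^*-V^{\mu^0})1\{k<\tau\}\big]+\gamma\,\mathbb P(k<\tau,\ \mu_k\text{ stray}).$$
This proves the first claim.

Each $\hat\Theta_i$ is a martingale, and a flip moves one of them by at most $1/N$. At episode $\min(\tau,K)$, the quantity defining $\tau$ therefore has mean at most $\chi^3/(2N)$. So $\mathbb P(\tau\le K)\le\chi/2$, and the first term above is at least $\chi\Delta/2$. ∎

## 4. Two shortcomings of Gaussian noise

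### 4.1 Rough noise averages out

Suppose the agent can commit to a path that flips one coin at a random time, spread over $\Theta(H)$ periods. The coin's uncertainty is the same at all these times. White noise at the coin is averaged over them, and shrinks by a factor $\sqrt H$.

Noise on the other pairs of the path could still make the agent explore. We suppress it by making those pairs attractive near the end of the episode, where using them flips no coin. Their counts then grow while the agent learns nothing.

**Lemma 3 (The slow trap).** *Let $1/q\ge2$ and $n\ge H^8/q^2$ be integers, and put $n'=\max\{H,1/q\}\,n$. There is a seven-state trap, independent of $\sigma$ and $T$, with $\mathrm{BayesRegret}\ge cqH^{-3}\Sigma$. If moreover $\Sigma\le n$ and*
$$\sigma(n)+H\sigma(n')\le c_0H\sqrt{m/(n\Lambda)}\tag{2}$$
*for some $\Lambda\ge\max\{1,\log(K/n)\}$, then $\mathrm{BayesRegret}\ge cqT/\sqrt n$. Here $c_0>0$ is a constant.*

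The construction and proof are in Appendix A.

*Proof of the lower bound in Theorem 1 for $\beta\le4$.* Take $q=1/2$, $n=\lfloor K/(SA\sqrt m)\rfloor$ and $\Lambda=C\log(HSA)$.

If (2) holds, Lemma 3 gives regret at least $c\min\{n/H^3,T/\sqrt n\}$. For $T\ge(HSA)^C$ this is at least $cm^{1/4}\sqrt{HSAT}$.

If (2) fails, apply Lemma 1 at $n$ or at $Hn$. The right side of (2) is below one, so the regret is at least
$$cSAn\,H\sqrt{m/(n\Lambda)}\ge cm^{1/4}\sqrt{HSAT/\Lambda}.\qquad∎$$

Schedules proportional to $1/\sqrt n$ do much worse.

**Theorem 2 (Gaussian PSRL as published).** *Let $\beta=0$ and $\sigma(n)^2=\nu/\max(n-2,1)$.*

*(a) For $\nu=(H+1)^2$, one prior in $\Phi$ with $S=7$ and $A=2$ gives $\mathrm{BayesRegret}\ge T/H^{15}$ for all $T\le e^{cH}$.*

*(b) For every $\nu>0$, $S\ge7$, $A\ge2$ and $T\ge(HSA)^C$, some prior in $\Phi$ gives $\mathrm{BayesRegret}\ge cH^{3/2}\sqrt{SAT/\log T}$.*

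Part (a) rules out any bound $\mathrm{poly}(H,S,A,\log T)\sqrt T$ for the published algorithm. Part (b) shows that no rescaling recovers $\tilde O(H\sqrt{SAT})$. Both are proved in Appendix B.

### 4.2 Smooth noise ignores the order of actions

The obvious repair is to hold the noise nearly constant over the episode. To defeat it, we send the agent to one of many gadgets at random. Each gadget offers two plans, and its coin determines which is better. Learning the coins has positive value in every gadget, so this value does not average out.

Noise can imitate this gain only if it separates the two plans. We give the plans the same actions, at times whose first several moments agree. Smooth noise then assigns them almost the same value.

Equal moments come from the doubling idea of Prouhet (1851). We need one further property: the plans must never meet midway, since the agent could then mix them.

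Consider words in letters $\mathsf a,\mathsf b,\mathsf c$ of lengths $1,2,4$. The *cuts* of a word are the positions where one letter ends and another begins. Two words are *separated* if they have equal length and no common cut. For a word $X$ and a letter $e$, let $X_e(t)=\sum_jt^j$, summed over the positions $j$ where $e$ starts.

**Lemma 4 (Separated words with equal moments).** *For each $J\ge2$ there are integers $s\ge1$, $u\le3$ and polynomials $Q_e$ with the following property. For every $R\ge1$ there are separated words $X,Y$ of length $Rs+u$ such that*
$$X_e(t)-Y_e(t)=(1-t)^J\,Q_e(t)\sum_{j=0}^{R-1}t^{js}\qquad\text{for every letter }e.$$
*The words begin with $\mathsf a$ and $\mathsf c$ respectively, and each contains every letter at least $R$ times.*

*Proof.* Call a separated pair *good* if $X$ begins with $\mathsf{ab}$, $Y$ begins with $\mathsf c$, and one word has ending $\mathsf a$ while the other has ending $\mathsf{ab}$. The pair $(\mathsf{abca},\mathsf{caab})$ is good, with cuts $\{1,3,7\}$ and $\{4,5,6\}$. Its differences $X_e-Y_e$ vanish at $t=1$.

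*Doubling.* The ending $U$ of $X$ is also a prefix of $X$. Write $X=X'U=UX''$ and $l=|X'|$, and form the pair $(X'Y,\,YX'')$. Its differences are $(1-t^l)(X_e-Y_e)$. It has the same beginnings, and the endings are exchanged. It is also separated:

- In $(0,l]$, the cuts are those of $X$ and $Y$.
- In $(l,|X|]$, the first word is inside a letter $\mathsf c$, because $|U|<4$.
- Beyond $|X|$, the cuts are those of $Y$ and $X$ shifted by $l$.

After $J-1$ doublings, the differences are divisible by $(1-t)^J$, and each word contains every letter at least twice.

*Lengthening.* Now let $U$ be the ending of $Y$. Write $Y=Y'U$, $X=UX''$, $s=|Y'|$ and $u=|U|$. The pair $\big(U(X'')^R,\,(Y')^RU\big)$ has differences $(X_e-Y_e)\sum_{j<R}t^{js}$.

On each interval $(js,js+u]$ with $j<R$, the second word is inside a letter $\mathsf c$. Elsewhere the cuts are those of equally shifted copies of $X$ and $Y$. So the pair is separated. Finally, $X''$ and $Y'$ each contain every letter. ∎

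**Lemma 5 (The fast trap).** *Let $\beta>4$ and assume the conditions of Theorem 1. Put $\epsilon=H^{-\beta/2}$, $n=\lfloor\epsilon K/(SA)\rfloor$, $n_*=\lfloor T/(SA)\rfloor$ and $\Lambda=\log(HSA)$. There is a constant $c_0>0$ such that, if*
$$\epsilon\,\sigma(n)+\epsilon H\sigma(Hn)+H\sigma(n_*)\le c_0/\sqrt{n\Lambda},\tag{3}$$
*then some trap gives $\mathrm{BayesRegret}\ge cK/\sqrt n$.*

The construction and proof are in Appendix C.

*Proof of the lower bound in Theorem 1 for $\beta>4$.* We have
$$K/\sqrt n\ge\sqrt{SAK/\epsilon}=H^{(\beta-4)/4}\sqrt{HSAT}.$$
If (3) holds, apply Lemma 5. Otherwise one of its three terms exceeds a third of the right side. Lemma 1 at $n$, $Hn$ or $n_*$ then gives regret at least $cK/\sqrt{n\Lambda}$. ∎

Of the spectrum, this proof uses only that the weights in (1) sum to one and are at most $(1+|\omega|)^{-\beta}$. It therefore applies to constant noise for every $\beta>4$. Constant noise loses more than any fixed power of $H$, once $S$ is a large enough power of $H$.

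## 5. Better sampling by correlation

Put $\Psi=(mH^{(\beta-4)_+})^{1/4}$ and $L=C_1\log(SAT)$, for a large constant $C_1$. Define
$$\sigma(n)=\min\Big\{B,\frac{\lambda}{n+1}\Big\},\qquad B=\Psi^2(HSAL)^4,\qquad\lambda=\Psi H\sqrt{\frac K{SA}}+H^2B .$$

**Theorem 3 (Matching upper bound).** *For every finite $\beta$ and every prior in $\Phi$, this schedule gives*
$$\mathrm{BayesRegret}\le CL^3\,\Psi\sqrt{HSAT}+C\Psi^2(HSAL)^6 .$$

Since $\Psi\le CH^{e(\beta)}\log^{1/4}H$, this implies the upper bound in Theorem 1.

### 5.1 From one time scale to many

Fix an episode and condition on the history. Write $\hat P=\hat P_k$, $\eta=P^*-\hat P$, $\bar n(x)=n_k(x)+1$ and $\sigma(x)=\sigma(n_k(x))$. Let $\mathrm{Var}_x$ denote variance under $\hat P(x)$. Let $\hat{\mathbb E}$ average over a trajectory $(x_h)$ of the true optimal policy $\mu^*$ under $\hat P$.

The total variance of the value function along an episode is $O(H^2)$ (Lattimore & Hutter, 2012; Azar et al., 2017). The same telescoping argument shows that its variation at time scale $u$ contributes only $O(u^2)$.

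**Lemma 6 (Variance at one time scale).** *For every integer $u\ge0$,*
$$\hat{\mathbb E}\sum_{h=1}^H\mathrm{Var}_{x_h}\big(V^*_{h+1}-V^*_{h+1+u}\big)\le2u^2\Big(1+\hat{\mathbb E}\sum_{h=1}^H\|\eta(x_h)\|_1\Big).$$

*Proof.* Let $F_h=V^*_h-V^*_{h+u}$, which lies in $[0,u]$. The action in $x_h$ is optimal in period $h$ and available in period $h+u$. Hence $P^*(x_h)F_{h+1}\ge F_h(s_h)-1\{h+u>H\}$. Replacing $P^*$ by $\hat P$ costs at most $u\|\eta(x_h)\|_1$. Therefore
$$\mathrm{Var}_{x_h}(F_{h+1})\le\hat P(x_h)F_{h+1}^2-F_h(s_h)^2+2u\big(1\{h+u>H\}+u\|\eta(x_h)\|_1\big).$$
Sum over $h$ and use $F_{H+1}=0$. ∎

To separate the scales, let $\ell$ range over $1,2,4,\dots,\ell_*$, where $H/4<\ell_*\le H/2$. Define the moving average
$$(M_\ell g)_h=\ell^{-2}\sum_{u,u'=0}^{\ell-1}g_{h+u+u'}.$$
For a value sequence $V$, let $D_t^{\ell_*}V=V_{t+1}$ and
$$D_t^\ell V=V_{t+1}-\tfrac14\big(V_{t+1}+2V_{t+1+\ell}+V_{t+1+2\ell}\big)\qquad(\ell<\ell_*).$$
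For $\ell<\ell_*$, $M_\ell D^\ell V$ is $M_\ell-M_{2\ell}$ applied to $(V_{t+1})_t$. The sum telescopes:
$$V_{h+1}=\sum_\ell(M_\ell D^\ell V)_h.\tag{4}$$

We need three more facts, proved by standard arguments in Appendix D. Write $\|f\|_\Gamma^2=f^\top\Gamma^{-1}f$.

**Lemma 7 (Smooth errors are small relative to the noise).** *If $g_t=0$ for $t>H$, then $\|M_\ell g\|_\Gamma\le C_2\Psi^2(H/\ell)^2\|g\|_\infty$ for a constant $C_2$. Also $\|\mathbf 1\|_\Gamma\le\Psi^2$.*

The factor $\ell^{-2}$ here cancels the factor $u^2$ in Lemma 6. This balance is why the optimal range ends at $\beta=4$.

**Lemma 8 (Dirichlet concentration).** *For fixed $f\in[0,R]^S$, with probability at least $1-2e^{-L}$,*
$$|\eta(x)f|\le2\sqrt{L\,\mathrm{Var}_x(f)/\bar n(x)}+2RL/\bar n(x).$$

**Lemma 9 (Gaussian dominance).** *Let $X\in\mathbb R^H$ have mean zero, with $\|X\|_\infty\le R$ and $\mathbb P(\|X\|_\Gamma>\sigma/3)\le\delta$. If $F$ is convex and $H$-Lipschitz in the supremum norm, then $\mathbb EF(X)\le\mathbb EF(\sigma Z)+4\delta HR$.*

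### 5.2 From time scales to regret

We now prove Theorem 3. Every exceptional event below contributes at most $e^{-L}$ times a fixed polynomial in $S,A,T,L$. For large $C_1$ this is $O(1/T)$ per episode, and we omit these terms.

Let $\mathcal V(w)=\max_\mu\langle d^\mu,r+w\rangle$. This function is convex and $H$-Lipschitz. The Bellman equation gives
$$V^*=\langle d^{\mu^*},r+\xi\rangle,\qquad\xi_h(x)=\eta(x)V^*_{h+1}.$$

**Step 1: remove the dependence of $V^*$ on each row.** We use an ordered form of the leave-one-out idea (compare Agarwal et al., 2020). Order the pairs by increasing count. Let $V^x$ be the optimal value function of the MDP that uses $P^*$ on pairs strictly before $x$, and $\hat P$ elsewhere.

Apply Lemma 8 to each coordinate and use $\|\eta(x)\|_1\le2$. With high probability, $\|\eta(x)\|_1\le4\sqrt{SL/\bar n(x)}$ for all $x$. Later pairs have larger counts, so
$$\|V^*_t-V^x_t\|_\infty\le4H^2\sqrt{SL/\bar n(x)},\qquad|\eta(x)(V_t^*-V_t^x)|\le16H^2SL/\bar n(x).\tag{5}$$
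By (4), the rest of $\xi(x)$ is $\sum_\ell M_\ell g^\ell(x)$, where $g^\ell_t(x)=\eta(x)D^\ell_tV^x$.

**Step 2: split the errors.** Given the earlier rows, $g^\ell_t(x)$ has mean zero. By Lemma 8, with high probability its size is at most
$$W=2\sqrt{L\,\mathrm{Var}_x(D^\ell_tV^x)/\bar n(x)}+2HL/\bar n(x).$$
Call $(x,\ell,t)$ *covered* if $W\le\vartheta$, where $\vartheta=\sigma(x)\ell^2/(3C_2\Psi^2H^2L)$. This depends only on the earlier rows.

Let $\zeta(x)$ be $\sum_\ell M_\ell g^\ell(x)$ with the uncovered coefficients set to zero. Given the earlier rows, $\zeta(x)$ has mean zero. There are at most $L$ scales, so Lemma 7 gives $\|\zeta(x)\|_\Gamma\le\sigma(x)/3$ with high probability.

If $\sigma(x)=B$, every coefficient is covered, since $W\le4HL$. So an uncovered coefficient has $\sigma(x)=\lambda/\bar n(x)$. Using (5),
$$|g^\ell_t(x)|\le\frac{W^2}{\vartheta}\le\frac{C\Psi^2H^2L^2}{\lambda\ell^2}\Big(\mathrm{Var}_x(D^\ell_tV^*)+\frac{H^4SL}{\bar n(x)}\Big).\tag{6}$$

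For $0\le u\le2\ell$, the vector $D^\ell_{h+u}V^*$ is a combination of vectors $V^*_{h+1}-V^*_{h+1+u'}$ with $u'\le4\ell$. The coefficients do not depend on $h$ and have absolute sum at most 2. (For $\ell=\ell_*$, use $u'=u$ and $u'=H$.) Lemma 6 and the bound $\|\eta(x)\|_1\le1/H+4HSL/\bar n(x)$ give
$$\hat{\mathbb E}\sum_h\mathrm{Var}_{x_h}(D^\ell_{h+u}V^*)\le C\ell^2\Big(1+\hat{\mathbb E}\sum_h\frac{HSL}{\bar n(x_h)}\Big).$$

Average (6) with the weights of $M_\ell$, and sum over periods and scales. Since $\lambda\ge\Psi^2H^2L^3$, we obtain
$$V^*\le\mathcal V(\zeta+b)+C\Psi^2H^2L^3/\lambda,\qquad b_h(x)=CH^4SL/\bar n(x).\tag{7}$$

**Step 3: replace the covered errors by noise.** Apply Lemma 9 to one pair at a time, from last to first, conditioning on the earlier rows. This gives $\mathbb E\mathcal V(\zeta+b)\le\mathbb E\mathcal V(w+b)$.

As in Russo (2019), the noise can absorb a small deterministic shift. We have $\sigma(x)\ge B/\bar n(x)$. So Lemma 7 and the choice of $B$ give $b_h(x)\le\sigma(x)$ and
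$$\sum_x\|b(x)\|_\Gamma^2/\sigma(x)^2\le1/L.$$
The density of $w+b$ relative to $w$ is thus at most $e^2$, except on a set that $w+b$ enters with probability at most $e^{-L}$.

If $\mu$ is greedy for $w+b$, then $\mathcal V(w+b)\le\mathcal V(w)+\langle d^\mu,b\rangle$. Changing measure in the last term gives
$$\mathbb E\mathcal V(w+b)\le\mathbb E\mathcal V(w)+e^2\,\mathbb E\langle d^{\mu_k},\sigma\rangle\le\mathbb E\langle d^{\mu_k},r+C\sqrt L\,\sigma\rangle.\tag{8}$$

**Step 4: return to the real trajectory.** After $j\le H$ visits to $x$ within the episode, the predictive transition law differs from $\hat P(x)$ by at most $H/(n_k(x)+H)$ in total variation. We can therefore couple the real trajectory with one under $\hat P$, so that they differ with probability at most $\mathbb E\sum_hH/(n_k(x_{kh})+H)$.

The sum along a trajectory in (8) lies in $[0,C\sqrt LHB]$. Also $H^2B\le\lambda$ and $\sigma(n)\le2\lambda/(n+H)$. So (7) and (8) give
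$$\mathbb E[V^*-V^{\mu_k}]\le C\sqrt L\,\lambda\;\mathbb E\sum_h\frac1{n_k(x_{kh})+H}+\frac{C\Psi^2H^2L^3}{\lambda}.$$

At the $j$th visit to $x$ overall, $n_k(x)+H\ge j$. The reciprocals therefore sum to at most $SAL$ over all episodes. The total regret is at most $CL^{3/2}\lambda SA+CK\Psi^2H^2L^3/\lambda$. Substituting $\lambda$ proves Theorem 3. ∎

## 6. Conclusion

When one set of transitions serves every period, the correlation of exploration noise across periods determines the regret. At its best tuning, white noise loses a factor $H^{1/4}$ to a deterministic bonus. Colors from $1$ to $4$ lose at most logarithmic factors, with no variance estimates and no added bonus.

Our results concern unclipped, count-based noise, and do not bound the regret of exact PSRL. The upper bound assumes known rewards and a known $T$. The polynomial thresholds are large, so the examples do not contradict good performance on small benchmarks. For $\beta>4$, we have not determined the rate when $S$ is small.

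# Appendices

In both traps $p=1/H$, and rewards are written relative to $1/2$. Listed actions have relative reward in $[-1/4,1/4]$. Every other action is *junk*. It has relative reward $-1/2$ and a known row, equal to the nominal row of the first listed action at its state. Its nominal action gap is at least $1/4$. Unused states are unreachable.

We use two elementary facts.

- **(F1)** The loss of a policy is the expected sum of its action gaps.
- **(F2)** Suppose each episode of some kind visits $x$ at least $v$ times in conditional expectation. Then the expected number of such episodes that start with $n_k(x)<j$ is at most $(j+H)/v$.

## A. Proof of Lemma 3

**Construction.** Choose $h_1\in\{\lfloor H/2\rfloor,\lfloor H/2\rfloor+1\}$ with $H-h_1$ even, and put $h_0=h_1+\frac12$. For $1\le h\le h_1$, define
$$\kappa_h=\sum_{i=1}^{h_1-h}(1-p)^i\Big(1-\frac i{h_0-h}\Big).$$
This sequence is nonincreasing, with $1\le\kappa_1\le H$ and
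$$\kappa_1-\kappa_2\ge\sum_{i\le h_1-2}(1-p)^i\,i/h_1^2\ge c.$$
Set $\theta=1/(4H)$ and $\theta_0=\theta/\kappa_1$.

The states are $o,u,z,y,y',+,-$. An episode starts at $u$ with probability $q$, and otherwise at $o$.

| Pair | Relative reward | Next state |
|---|---|---|
| $o$ | $0$ | $u$ |
| *idle* at $u$ | $0$ | $+$ and $-$ w.p. $p/2$ each, else $u$ |
| *wait* at $z$ | $0$ | $y$ w.p. $p$, else $z$ |
| *switch* at $u$ or $z$ | $-p\theta$ | $y'$ w.p. $p$, else the other of $u,z$ |
| $y$ (the coin) | $-\theta_0(H-h_0-1)$ | $+$ w.p. $\frac12+2\theta_0+\Theta$, else $-$ |
| $y'$ | $\theta(H-h_0)$ | $+$ w.p. $\frac12-2\theta$, else $-$ |
| $\pm$ | $\pm\frac14$ | itself |

Take $N=C_0n$, with $C_0$ chosen below, and $\mathbb E\Theta=-N^{-1/2}$. The normal approximation to the Beta law holds uniformly for means in $[1/3,2/3]$. It gives a constant $\chi\in(0,1/2]$ with $\mathbb P(\Theta\ge N^{-1/2})\ge\chi$.

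**Nominal optimal policies.** Define the *gain* of an action at $u$ or $z$ as its reward plus $p$ times the expected value after leaving $\{u,z\}$. In period $h<H$, the gains of idle, wait and switch are
$$0,\qquad p\theta_0(h_0-h),\qquad p\theta(h-h_0).$$
In period $H$ they are $0$, $0$ and $-p\theta$.

So $u$ and $z$ have equal value after period $h_1$. Switching is optimal for $h_1<h<H$, and staying is optimal at $H$. Both margins are at least $p\theta/2$.

For $h\le h_1$, backward induction gives
$$(1-p)\big(V_{h+1}(z)-V_{h+1}(u)\big)=p\theta_0(h_0-h)\kappa_h.$$
Hence wait beats switch by at least $p\theta/2$. Idle beats switch by $p\theta(h_0-h)(1-\kappa_h/\kappa_1)$. This is zero for $h=1$ and at least $cH^{-3}$ for $h\ge2$.

There are thus exactly two optimal policies, and we call them regular. The policy $\mu^0$ idles at $u$ in period 1, and $\mu^1$ switches. The policy $\mu^0$ is safe, since it waits only in period $H$. Moreover
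$$V^{\mu^1}-V^{\mu^0}=D\,\Theta,\qquad D=\frac{qp}2\sum_{h=2}^{h_1}(1-p)^{h-1}(H-h-1)\ge cqH.$$

Under a regular policy, every positive probability of a state in a given period is at least $cq/H$. For $u$ and $z$ it is at least $cq$. Applying (F1) at the first deviation, a stray policy has nominal loss at least $cqH^{-3}$.

In early episodes, $-\frac32\le\sqrt N\hat\Theta\le-\frac12$. Every policy value is within $H|\hat\Theta|$ of its nominal value. Since $n\ge H^8/q^2$, the first part of Lemma 2 applies with $\gamma=cqH^{-3}$ when $C_0$ is large.

**Counting flips.** From $o$, both regular policies idle through period $h_1$, switch through period $H-1$, and wait in period $H$. Under $\mu^1$, the expected numbers of visits are therefore at least:

- $cq$ for $y$ and $y'$;
- $c(qH+1)$ for wait;
- $cH$ for idle, each switch, $+$ and $-$.

Call an episode *saturated* if $y$ and $y'$ have count at least $n$, and the other six pairs just listed have count at least $n'$. By (F2), the expected number of unsaturated early episodes that use $\mu^1$ is at most $Cn/q$.

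Choosing $\mu^1$ in an early episode requires
$$\langle d^{\mu^1}-d^{\mu^0},w\rangle\ge D/(2\sqrt N).\tag{9}$$
The occupancy difference is at most $q/H$ per period at $y$ and $y'$. It is at most $q$ at the other six pairs, and zero elsewhere. By (1) and Parseval's identity, $v^\top\Gamma v\le2H^2\|v\|_\infty^2/m$.

In a saturated episode, the left side of (9) is thus a centered Gaussian with standard deviation at most
$$Cq\big(\sigma(n)+H\sigma(n')\big)/\sqrt m\le Cc_0\,qH/\sqrt{n\Lambda}.$$
If $c_0$ is small enough given $C_0$, then (9) has probability at most $e^{-\Lambda}\le n/K$.

The policy $\mu^1$ flips the coin with probability at most $q$. So the expected number of early flips is at most $\Sigma+q(Cn/q+n)\le Cn$, with $C$ independent of $C_0$. Choose $C_0$ large enough that this is at most $\chi^3N/2$. Lemma 2 with $\Delta=D/\sqrt N$ completes the proof. ∎

## B. Proof of Theorem 2

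**(a)** Use Lemma 3 with $q=H^{-2}$ and $n=H^{24}$. Here $m=2H$, and the left side of (2) is at most $4H/\sqrt n$. So (2) holds with $\Lambda=cH$. If $\Sigma\le n$, the regret is at least $cT/H^{14}$. It remains to bound $\Sigma$.

Stray policies lose $\gamma=cH^{-5}$ in early episodes. Call a pair *fresh* if its count is below $H^{16}$. Let $F_k$ be the expected number of visits to fresh pairs, given the history and $\mu_k$. Then $\sum_k\mathbb EF_k\le14(H^{16}+H)$.

Condition on the history before an early episode. Let $\mathcal N$ be the event that all $|Z_h(x)|\le\sqrt H$. It fails with probability at most $\min\{1/4,1/K\}$.

On $\mathcal N$, pairs that are not fresh contribute at most $2H^{-11/2}\le\gamma/4$, in absolute value, to any $\langle d^\mu,w\rangle$. Each visit to a fresh pair contributes at most $2H^{3/2}$. Consequently, on $\mathcal N$,
$$\mu_k\text{ stray and }\langle d^{\mu^0},w\rangle\ge-\gamma/4\quad\Longrightarrow\quad F_k\ge H^{-7}.$$

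If $\mu^0$ uses no fresh pair, this gives $\mathbb P(\mu_k\text{ stray})\le H^7\mathbb EF_k+1/K$.

Suppose instead that $\mu^0$ uses a fresh pair. Both regular policies visit that pair at least $c$ times in expectation. With probability at least $1/4$, both $\mathcal N$ and $\langle d^{\mu^0},w\rangle\ge0$ hold. Then $F_k\ge H^{-7}$ whether or not $\mu_k$ is stray. So $\mathbb P(\mu_k\text{ stray})\le1\le4H^7\mathbb EF_k$.

Summing over episodes, $\Sigma\le56H^7(H^{16}+H)+1\le n$.

**(b)** If $\nu\le cH^3/\log T$, then (2) holds with $q=H^{-2}$, $n=\lceil T^{2/3}\rceil$ and $\Lambda=\log T$. Lemma 3 gives regret at least $cH^{-5}T^{2/3}$, which suffices for $T\ge(HSA)^C$. Otherwise, Lemma 1 at $n=\lfloor T/(SA)\rfloor$ gives the claim. ∎

## C. Proof of Lemma 5

**Lines.** Let $f:\{0,\dots,H\}\to[-\frac18,\frac18]$ satisfy $f(0)=0$. A *line* for $f$ is a deterministic chain of $H$ states, the last absorbing, whose $t$th state pays $f(t)-f(t-1)$. Entering it with $t$ periods left is worth $f(t)$.

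**Gadgets.** There are $G=\lceil H^{\beta+1}\rceil$ gadgets. Each has a hub with three actions $\mathsf a,\mathsf b,\mathsf c$, which start loops of lengths $1,2,4$ back to the hub. Each also has a coin state. This makes six states, seven loop pairs and one coin pair, all with relative reward zero.

Take $X,Y$ from Lemma 4, with $J=\lceil\beta/2\rceil$ and the largest $R$ giving length at most $H-3$. Pad both words with $\mathsf a$'s to length $H-3$, then append $\mathsf c$. Each word is a plan that starts at the hub in period 2. Neither plan is at the hub in period $H$.

Every loop pair exits its loop with probability $p$. The exits lead to six lines, which all gadgets share.

- Hub action $e$ exits to a line for $f_e$. For $h<H$, set $f_e(H-h)=0$ if either plan starts $e$ in period $h$. Otherwise set $f_e(H-h)=-\frac18$.
- The inner state of loop $\mathsf b$ exits to the coin. The coin leads to lines for $f$ and $-f$, with probabilities $\frac12+\Theta_i$ and $\frac12-\Theta_i$. For $h<H$, set $f(H-h)=\frac18$ if plan $X$ can flip the coin in period $h$. Otherwise set $f(H-h)=-\frac18$.
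- The other loop pairs exit to a line for the zero function.

Nominally, both plans are worth zero and any departure has action gap at least $p/8$. Because the words are separated, the only choice is the one in period 2. The plans also never flip the coin in the same period.

In gadget $i$, plan $X$ is therefore worth $s_X\Theta_i$ and plan $Y$ is worth $-s_Y\Theta_i$. Each coefficient is a quarter of the plan's flip probability. Both lie in $[s_0,1]$, for a constant $s_0>0$.

**The trap.** Take $\mathbb E\Theta_i=0$, $N=C_0n$ and $\chi=s_0/18$. Half of the episodes start at a uniformly random state of the six lines. The rest start at a state $o$ with two listed actions:

- *Decline* pays $2\chi/\sqrt N$ and leads to the zero line.
- *Enter* pays zero and leads to a uniformly random hub.

This uses $6G+6H+1\le S$ states. Regular policies avoid junk. They either decline, which is $\mu^0$, or enter and follow $X$ or $Y$ in each gadget.

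Let $\bar\Theta=\frac1G\sum_i|\Theta_i|$. For large $N$, $\mathbb E\bar\Theta\ge1/(3\sqrt N)$ and $\mathbb E\bar\Theta^2\le1/(4N)$. By the Paley–Zygmund inequality, $s_0\bar\Theta\ge3\chi/\sqrt N$ with probability at least $1/9$. Hence
$$\mathbb P(V^*-V^{\mu^0}\ge\Delta)\ge\chi,\qquad\Delta=\chi/(2\sqrt N).$$

In early episodes $\frac1G\sum_i|\hat\Theta_i|\le\chi/\sqrt N$. So every regular entering policy loses at least $\Delta$ under $\hat P_k$.

A stray policy first deviates at a state and period that it reaches with probability at least $c/(GH)$. By (F1), its nominal loss is at least $c/(GH^2)$. Its value under $\hat P_k$ is within $\chi/\sqrt N$ of its nominal value. For $T\ge(HSA)^C$, Lemma 2 thus applies with $\gamma=c/(GH^2)$.

If $\Sigma>n$, the regret is at least $\gamma n\ge K/\sqrt n$. Assume from now on that $\Sigma\le n$.

**The noise barely separates the plans.** For a loop pair, let $v_h$ be the difference between its occupancies under $X$ and $Y$, given entry to the gadget. Put $t_\omega=(1-p)e^{i\pi\omega/H}$. By Lemma 4,
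$$\Big|\sum_hv_he^{i\pi\omega h/H}\Big|\le|1-t_\omega|^J\,|E(t_\omega)|,$$
where the polynomial $E$ has degree below $H$ and coefficients bounded by $C$.

Now $|1-t_\omega|\le\pi(1+|\omega|)/H$ and $2J\ge\beta$. So $(1+|\omega|)^{-\beta}|1-t_\omega|^{2J}\le C\epsilon^2$. Parseval's identity gives $\sum_\omega|E(t_\omega)|^2\le CH^2$. By (1),
$$v^\top\Gamma v\le C\epsilon^2H^2.$$
For the coin pair, $v$ carries an extra factor $p$, so the bound is $C\epsilon^2$.

**Saturated episodes.** Call a coin *saturated* at count $n$, and a loop pair at count $Hn$. Call a listed pair on a line, or at $o$, saturated at count $n_*$. Put $\bar\sigma=\sigma(n)+H\sigma(Hn)$.

Suppose all these pairs are saturated. The noise advantage of any regular entering policy over $\mu^0$ is at most the sum of three terms:

1. The absolute value of the average, over gadgets, of plan $X$'s noise on gadget pairs. This average has standard deviation at most $C\bar\sigma/\sqrt G\le C\epsilon\bar\sigma$.
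2. The largest absolute difference between the two plans' noise on the pairs of one gadget. Each difference has standard deviation at most $C\epsilon\bar\sigma$.
3. The quantity $2H\max|w_h(x)|$, over listed pairs on lines and at $o$.

These involve at most $2HSA$ Gaussian variables, and $\log(K/n)\le C\Lambda$. With probability at least $1-\min\{1/4,n/K\}$, the sum is therefore at most
$$C\sqrt\Lambda\big(\epsilon\bar\sigma+H\sigma(n_*)\big).$$
By (3), this is below $\Delta$ if $c_0$ is small enough given $C_0$.

**Counting flips.** An *entry* is an early episode that uses a regular entering policy. We bound the expected number of entries in four cases.

- *Everything is saturated.* By the last paragraph, there are at most $n$.

- *Some line pair is unsaturated.* Every entry visits each line pair with probability at least $1/(12H)$. By (F2), there are at most $CH^2n_*\le CGn$. The last inequality uses $\beta>4$.

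- *Some gadget pair, or enter, is unsaturated.* Each entry has conditional probability at least $c/G$ of flipping a given coin, and at least $c/G$ of visiting a given loop pair $cH$ times. The number of entries needed to saturate one gadget pair is thus dominated by a sum of $\lceil Cn\rceil$ geometric variables. This sum has mean at most $CGn$ and variance at most $CG^2n$. The maximum over the $8G$ pairs has mean at most $CGn+C\sqrt{G^3n}\le CGn$, since $n\ge G$. By (F2), enter adds at most $Cn_*$.

- *Only decline is unsaturated.* The argument for saturated episodes still applies whenever the noise on decline is nonnegative. So an entry has probability at most $3/4$. This is at most three times the probability of declining or straying. By (F2), there are at most $Cn_*+3\Sigma$.

Including stray episodes, the expected number of early flips is at most $CGn$, with $C$ independent of $C_0$. Choose $C_0\ge2C/\chi^3$. Lemma 2 gives regret at least $\chi K\Delta/2\ge cK/\sqrt n$. ∎

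## D. Proofs of Lemmas 7–9

**Lemma 7.** Suppose $f_h=\sum_\omega\hat f_\omega e^{i\pi\omega h/H}$. Cauchy–Schwarz and (1) give
$$\|f\|_\Gamma^2=\sup_v\frac{(v^\top f)^2}{v^\top\Gamma v}\le m\sum_\omega(1+|\omega|)^\beta|\hat f_\omega|^2\le C\Psi^4\sum_\omega(1+\omega^4)|\hat f_\omega|^2 .$$
The first inequality gives $\|\mathbf 1\|_\Gamma^2\le m\le\Psi^4$.

Extend $g_1,\dots,g_{2H}$ periodically and let $f=M_\ell g$. This does not change $f$ on $1,\dots,H$, because $2\ell\le H$. We have $\|f\|_\infty\le\|g\|_\infty$, and the second differences of $f$ are at most $4\|g\|_\infty/\ell^2$.

Taking second differences multiplies $|\hat f_\omega|$ by $4\sin^2(\pi\omega/2H)\ge4\omega^2/H^2$. Parseval's identity then bounds the last sum by $(1+H^4/\ell^4)\|g\|_\infty^2$. ∎

**Lemma 8.** A known row has $\eta(x)=0$. Otherwise, let the posterior parameters be $\alpha_i$, with sum $\bar\alpha\ge\bar n(x)$. Center $f$ under $\hat P(x)$.

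Write $P^*(x)=Y/\sum_iY_i$ with independent $Y_i\sim\mathrm{Gamma}(\alpha_i)$. The sum is independent of $P^*(x)$, so $\eta(x)f=\mathbb E[\sum_iY_if_i/\bar\alpha\mid P^*(x)]$. For $|t|\le\bar\alpha/(2R)$, Jensen's inequality gives
$$\mathbb Ee^{t\eta(x)f}\le\prod_i(1-tf_i/\bar\alpha)^{-\alpha_i}\le e^{t^2\mathrm{Var}_x(f)/\bar\alpha}.$$
Apply Chernoff's bound with $|t|=\min\{\sqrt{\bar\alpha L/\mathrm{Var}_x(f)},\ \bar\alpha/(2R)\}$. ∎

**Lemma 9.** Let $X'$ be an independent copy of $X$, and $\varepsilon$ an independent random sign. Jensen's inequality and symmetry give $\mathbb EF(X)\le\mathbb EF(\varepsilon v)$, where $v=X-X'$. Condition on $v$.

If $0<\|v\|_\Gamma\le2\sigma/3$, let $\varepsilon'$ be the sign of $v^\top\Gamma^{-1}Z$. Then $\mathbb E[\sigma Z\mid\varepsilon']=t\varepsilon'v$, with $t=\sqrt{2/\pi}\,\sigma/\|v\|_\Gamma\ge1$. Convexity gives
$$\mathbb EF(\varepsilon v)\le\mathbb EF(t\varepsilon v)\le\mathbb EF(\sigma Z).$$
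The case $v=0$ is Jensen's inequality.

The remaining case has probability at most $2\delta$. There, $F(\varepsilon v)\le F(0)+2HR\le\mathbb EF(\sigma Z)+2HR$. ∎

## E. Strictly positive Dirichlet parameters

Fix $T$, a schedule and a finite $\beta$. Replace each known row $P(x)$ by a Dirichlet row with parameters $jP(x)$. Then add $1/j$ to every parameter of every row. As $j\to\infty$, these priors converge weakly to the original one. Posterior means also converge, on each of the finitely many histories that the original prior allows.

The noise has a density, so greedy actions are almost surely unique. The law of $\mu_k$ is therefore continuous in $\hat P_k$, and the Bayesian regret converges. Hence Theorems 1 and 2 also hold for independent Dirichlet priors with finite, strictly positive parameters. In Theorem 2(a), a single $j$ serves the finitely many values of $T$.
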